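# THE $t\log t$ BARRIER FOR GLOBAL CONVERGENCE OF NEWTON'S METHOD ON MONOTONE HAMMERSTEIN EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Hammerstein equations with a non-decreasing $C^1$ nonlinearity $H$ and a continuous, symmetric, positive semidefinite kernel. If Newton's method converges globally for all such kernels and all right-hand sides, then $H(t)=O(|t|\log|t|)$, and this order of growth is attained. A damping factor in $(0,1)$ that works for all kernels and data exists if and only if $H'$ satisfies Muckenhoupt's $A_1$ condition. If $H$ is a nonlinear polynomial, then for an open dense set of kernels some right-hand side gives Newton's method an attracting cycle. Attracting cycles also occur in the minimization of strongly convex quartic polynomials.

2020 *Mathematics Subject Classification*: 65J15, 47H30, 49M15, 65R20.

*Key words and phrases*: Newton's method, Hammerstein integral equation, positive semidefinite kernel, global convergence, damping, attracting cycle.

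## 1. Introduction

This paper deals with the computation of a solution $x^\star\in\mathcal X=\mathcal C([0,1])$ of the Hammerstein equation

$$F(x):=x-u+KH(x)=0,\qquad (Kw)(s)=\int_0^1G(s,t)w(t)\,dt. \tag{1.1}$$

Here $u\in\mathcal X$, $H\in C^1(\mathbb R)$ and $h:=H'\ge0$. The kernel $G$ is *admissible*, meaning continuous, symmetric and positive semidefinite. This is the classical setting of Hammerstein [8], in which (1.1) has exactly one solution. For a fixed $\tau\in(0,1]$ we consider the method $(\mathrm{NM}_\tau)$,

$$x_{n+1}=x_n-\tau[F'(x_n)]^{-1}F(x_n),\qquad n=0,1,\dots. \tag{1.2}$$

For $\tau=1$ it is Newton's method (NM). The iterates always exist. Indeed, $v+K(h(x)v)=0$ implies $\int h(x)v^2\le0$, hence $h(x)v=0$ and $v=0$, and the Fredholm alternative applies.

Argyros and González [1] replace Kantorovich's constant bound on $F''$ by a bound that grows with the distance from $x_0$. One of their motivations is the Hammerstein equation with polynomial $H$, for which $F''$ is unbounded, and they start it at the customary point $x_0=u$. Like other semilocal theorems, theirs require a small first step. We ask how fast $H$ may grow if this requirement is to be dropped in the monotone case (1.1), where neither solvability nor invertibility is in question.

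Global convergence is known under convexity and order hypotheses on $F$ [14, Chapter 13], for damping adapted to the data [2], and for constant damping when the Hessians at different points are uniformly comparable [10]. Convex quartic polynomials can be minimized by a damped Newton method with an added quartic regularization [13]. Failures of Newton-type methods are known for piecewise linear problems [3] and for specially constructed convex functions [4, 9]. In our problem the nonlinearity is prescribed, and only the linear part and the data may vary.

We call $(\mathrm{NM}_\tau)$ *universally convergent for $H$* if $x_n\to x^\star$ for every admissible $G$, every $u\in\mathcal X$ and every $x_0\in u+K(\mathcal X)$. For $\tau=1$ this covers all $x_0\in\mathcal X$, since $x_1\in u+K(\mathcal X)$. A *cycle* is a periodic orbit of period at least two.

**Undamped case.** If (NM) is universally convergent for $H$, then

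$$H(t)=O(|t|\log|t|)\quad\text{as }|t|\to\infty. \tag{1.3}$$

Whenever (1.3) fails, some admissible kernel of finite rank and some $u$ produce a cycle. The order in (1.3) cannot be lowered, because (NM) is universally convergent when $H'(t)=8+\frac12\log(1+t^2)$ (Theorem 3.2).

**Damped case.** Write $H[a,b]=(H(b)-H(a))/(b-a)$. The method $(\mathrm{NM}_\tau)$ is universally convergent for some $\tau\in(0,1)$ if and only if there is a constant $C$ such that

$$H[a,b]\le C\,h(a)\quad\text{for all }a\ne b \tag{1.4}$$

(Theorem 3.1). This is the $A_1$ condition [12] for $h$. It forces linear growth, so there are nonlinearities for which full steps always converge while every constant damping can cycle.

**Polynomial case.** Let $H$ be a nonlinear non-decreasing polynomial. For an open dense set of admissible kernels there is a $u$ such that (NM), started at or near $u$, tends to an attracting cycle (Theorem 4.3). Moreover, (NM) has an attracting cycle for some system $Ax+x^3=g$ with $A$ symmetric positive definite (Theorem 4.2). We know of no earlier example of a Newton cycle for a strongly convex quartic polynomial.

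The cycles come from a separation argument and are not explicit. The dual objects are analogues of the multipliers of control theory [17, 11]. Searching for cycles through Gram matrices and averaging over cyclic shifts are ideas from the worst-case analysis of first-order methods [6, 7]; see [15] for second-order methods in one variable. Our rescaling argument is a variant of the method of Pólya peaks [5].

Section 2 studies periodic scalar sequences associated with (1.2). The global convergence theorems are proved in Section 3, and attracting cycles are constructed in Section 4. Section 5 contains special cases and examples.

## 2. Periodic sequences for (NM)

We regard $\xi\in\mathbb R^N$, $N\ge2$, as a sequence indexed modulo $N$. Let $e_n$ be the unit vectors, $E$ the subspace of sequences with sum zero, and $\Pi$ the orthogonal projection onto $E$. Put $(m*\xi)_n=\sum_km_k\xi_{n-k}$ and

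$$y_n(\xi)=\xi_{n-1}+\frac{\xi_n-\xi_{n-1}}\tau,\qquad w_n(\xi)=H(\xi_{n-1})+h(\xi_{n-1})\frac{\xi_n-\xi_{n-1}}\tau. \tag{2.1}$$

When these formulas are applied pointwise to functions $x_n$, the iteration (1.2) becomes

$$y_n=u-Kw_n. \tag{2.2}$$

We call $m\in E$ a *multiplier* of period $N$ for $(H,h)$ if

$$\Phi_m(\xi):=\sum_n(m*\xi)_n\,w_n(\xi)\ge0\quad\text{for all }\xi\in\mathbb R^N. \tag{2.3}$$

This notion depends on $\tau$. It makes sense for any pair of real functions $(H,h)$.

**Lemma 2.1.** *Suppose that $(H,H')$ has no nonzero multiplier of period $N$. Then there are an admissible kernel of finite rank and $u\in\mathcal X$ for which $(\mathrm{NM}_\tau)$ has a cycle of exact period $N$ in $u+K(\mathcal X)$.*

*Proof.* Define $c(\xi)\in E$ by $c_k(\xi)=\sum_n(\Pi y(\xi))_{n-k}w_n(\xi)$. We have $y(\xi)=\ell*\xi$ with $\ell=\tau^{-1}(e_0-(1-\tau)e_1)$, and convolution with $\ell$ is invertible. For $m\in E$,
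$$\langle m,c(\xi)\rangle=\Phi_{m*\ell}(\xi).$$
Thus the convex cone generated by the vectors $c(\xi)$ lies in no half-space of $E$, and so it equals $E$. Finitely many of these vectors, say $c(\xi^i)$, already generate it.

Take a continuous loop $\zeta$ in $\mathbb R^N$ that starts at $0$ and visits every $\xi^i$. Letting it rest at $\xi^i$ for a time $\mu_i\ge0$ adds $\sum\mu_ic(\xi^i)$ to $\int c(\zeta(s))\,ds$. We may therefore arrange that this integral equals $-\Pi e_0$.

Now run through the $N$ cyclic shifts of this loop one after another, and rescale the parameter linearly to $[0,1]$. This gives a continuous curve $(x_n(s))_n$. The associated functions $y_n,w_n$ satisfy

$$\int_0^1(\Pi y)_j\,w_n\,ds=-\beta\,\Pi_{jn}\quad\text{for some }\beta>0. \tag{2.4}$$

Set
$$G(s,t)=\beta^{-1}\langle\Pi y(s),\Pi y(t)\rangle,\qquad u=\frac1N\sum_ny_n=\frac1N\sum_nx_n.$$
By (2.4), $Kw_n=-(\Pi y)_n=u-y_n$, which is (2.2). Each $x_n-u$ is a linear combination of the $(\Pi y)_j$, so it belongs to $K(\mathcal X)$.

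Finally, $\int(y_j-y_n)(w_j-w_n)=-2\beta$ for $j\neq n$, so the $y_n$ are distinct. Since $y_{n+1}$ is the undamped Newton iterate of $x_n$, the $x_n$ are distinct too. ∎

Next we reduce the study of multipliers to two kinds of *models*. The *exponential model* is $H(t)=h(t)=e^t$. The *power model* with exponent $p\ge1$ is

$$H(t)=|t|^p\operatorname{sgn}t,\qquad h(t)=p|t|^{p-1}\ \ (t\ne0),\qquad h(0)=0. \tag{2.5}$$

Note that $h(0)=0$ also when $p=1$.

**Lemma 2.2.** *If (1.4) fails, then there is a model such that every multiplier for $(H,H')$, of any period, is a multiplier for that model.*

*Proof.* Let $\mathcal K$ be the set of pairs that admit all multipliers of $(H,H')$. Since (2.3) is linear in the pair, $\mathcal K$ is closed under positive combinations, integrals and pointwise limits. It is also invariant under
$$(H,h)\mapsto\big(\lambda^{-1}H(a+\lambda\,\cdot),\,h(a+\lambda\,\cdot)\big),\qquad\lambda\ne0,$$
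because this replaces $\Phi_m(\xi)$ by $\lambda^{-2}\Phi_m(a+\lambda\xi)$. We identify a $C^1$ function with the pair formed by it and its derivative. In particular, $\mathcal K$ contains the odd functions $\widetilde H_a(t)=H(a+t)-H(a-t)$.

For each integer $i\ge3$, the failure of (1.4) provides $a$ and $t_1>0$ with $\widetilde H_a(t_1)>i\,t_1\widetilde H_a'(0)$. Put
$$Q(s)=e^{-s}\widetilde H_a(t_1e^s)/\widetilde H_a(t_1).$$
Then $Q(0)=1$ and $Q(-\infty)<1/i<1/e$. Hence $Q(s)\exp(-i/(i-s))$ attains its maximum over $s<i$ at some $s_0$, and $Q(s_0)\ge1/e$. Set
$$H_i(t)=\frac{\widetilde H_a(t_1e^{s_0}t)}{\widetilde H_a(t_1e^{s_0})},\qquad\delta_i=i-s_0,\qquad q_i=\frac i{\delta_i^2}.$$
Then $H_i\in\mathcal K$, $H_i(1)=1$ and $H_i'(0)\le e/i$. By maximality,

$$H_i(e^r)\le\exp\Big(r+\frac{q_ir}{1-r/\delta_i}\Big)\quad\text{for }r<\delta_i. \tag{2.6}$$

After passing to a subsequence, we are in one of two cases.

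(I) $q_i\to p-1<\infty$. Then $\delta_i\to\infty$, and we put $\varphi_i(r)=e^{-pr}H_i(e^r)$.

(II) $q_i\to\infty$. Then $q_i\delta_i=\sqrt{iq_i}\to\infty$, and we put $p=1$ and $\varphi_i(r)=e^{-r}H_i(1+r/q_i)$.

In both cases, (2.6) and Helly's selection theorem give a subsequence along which $\varphi_i\to\varphi$ pointwise and locally boundedly. The limit satisfies $0\le\varphi\le1$ and $\varphi(0)=1$, and $e^{pr}\varphi(r)$ is non-decreasing. With $Z_T=\int_{-T}^T\varphi>0$ we have, for every $r$,

$$\frac1{Z_T}\int_{r-T}^{r+T}\varphi\to1,\qquad\frac{\varphi(r\pm T)}{Z_T}\to0\qquad(T\to\infty). \tag{2.7}$$

If $Z_T\to\infty$, this follows from $\varphi\le1$. Otherwise it follows from the integrability of $\varphi$ and the bound $\varphi(r)\le e^p\int_r^{r+1}\varphi$.

In case (I), the odd function $t\mapsto\int_{-T}^Te^{-p\rho}H_i(e^\rho t)\,d\rho$ belongs to $\mathcal K$. At $t=e^r$ its value and derivative are
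$$t^p\int_{r-T}^{r+T}\varphi_i\qquad\text{and}\qquad t^{p-1}\Big(p\int_{r-T}^{r+T}\varphi_i+\varphi_i(r+T)-\varphi_i(r-T)\Big).$$
Its derivative at $0$ tends to zero as $i\to\infty$. Let $i\to\infty$, divide by $Z_T$, and let $T\to\infty$. By (2.7), the power model belongs to $\mathcal K$.

In case (II), take the same limits in
$$\int_{-T}^Te^{-\rho}H_i\Big(1+\frac{t+\rho}{q_i}\Big)d\rho=e^t\int_{t-T}^{t+T}\varphi_i$$
and in its derivative. This shows that the exponential model belongs to $\mathcal K$. ∎

For the power model, (2.1) reads

$$w_n(\xi)=\tau^{-1}h(\xi_{n-1})(\xi_n-\theta\xi_{n-1}),\qquad\theta=1-\tau/p\in[0,1). \tag{2.8}$$

So $w_n=0$ both when the sequence leaves zero and when it decays with ratio $\theta$. Define $\gamma^j\in\mathbb R^N$ by $\gamma^j_{j+k}=\theta^k$ for $0\le k<N$. Then

$$\gamma^j-\theta\gamma^{j+1}=(1-\theta^N)e_j. \tag{2.9}$$

In the estimates below, vectors are measured in the $\ell^1$ norm and constants depend only on $p$ and $\tau$.

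**Lemma 2.3.** *Consider a power model with $\theta>0$. Let $L$ be an integer with $2\le L<N/2$, and let $\varepsilon=\theta^{L/2}$. For any indices $j\ne n$ and either sign, there is a sequence $\xi$ supported in $\{j,\dots,j+2L-1\}\cup\{n-1\}$ such that*

$$\xi=\gamma^j+O(\varepsilon),\qquad w(\xi)=\sigma\,(\pm e_n+O(\varepsilon)),\qquad\sigma\ge c\,\theta^{2pL}, \tag{2.10}$$

*where $c>0$.*

*Proof.* We may take $j=0$ and $1\le n<N$. Entries not specified below are zero; in particular $\xi_{N-1}=0$.

If $n\le L+1$, put $\xi_k=\theta^k$ for $0\le k<n$ and $\xi_k=(1\pm\varepsilon)\theta^k$ for $n\le k<2L$. By (2.8), the only nonzero entries of $w$ are
$$w_n=\pm\frac p\tau\,\varepsilon\,\theta^{p(n-1)+1},\qquad w_{2L}=O(\theta^{2pL}).$$

If $n\ge L+2$, put $\xi_k=\theta^k$ for $0\le k<L$ and $\xi_{n-1}=\mp\varepsilon$. The only nonzero entries of $w$ are then
$$w_n=\pm\frac p\tau\,\theta\varepsilon^p,\qquad w_L=O(\theta^{pL}).$$

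In both cases (2.10) holds with $\sigma=|w_n|$. ∎

**Lemma 2.4.** *Fix $\tau\in(0,1]$.*

(a) *A power model with $p>\tau$ has no nonzero multiplier of period $N$ if $N$ is large enough.*

(b) *The same holds for the exponential model.*

(c) *For the power model with $p=\tau=1$, every multiplier of period $4$ satisfies $(m*\xi)_n=m_0(\xi_n-\xi_{n+1})$ with $m_0\ge0$.*

*Proof.* (a) Suppose $m$ is a multiplier with $\max|m_k|=1$. Insert the sequences of Lemma 2.3, with $j=0$ and $L=\lfloor N/3\rfloor$, into (2.3) and divide by $\sigma$. As both signs occur, we get $(m*\gamma^0)_n=O(\varepsilon)$ for $n\ne0$. The entries of $m*\gamma^0$ sum to zero, so $(m*\gamma^0)_0=O(N\varepsilon)$. By (2.9), $\max|m_k|=O(N\varepsilon)$. This is impossible for large $N$.

(b) With $c_j=m_{1-j}$ we have
$$\Phi_m(\xi)=\sum_{j=1}^{N-1}c_j\sum_n(\xi_{n+j}-\xi_n)\,w_{n+1}(\xi).$$
First take $\xi=-\lambda\eta$, where $\eta_0=0$ and the other $\eta_j$ are positive. As $\lambda\to\infty$,
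$$\lambda^{-2}\Phi_m(\xi)\to\tau^{-1}\eta_1\sum_jc_j\eta_j.$$
Hence all $c_j\ge0$.

Next take $\xi_n=-n\tau/2$ for $0\le n<N$. Then $w_{n+1}=\frac12e^{\xi_n}$ for $n<N-1$, and $w_0=\frac{N+1}2e^{\xi_{N-1}}$. The coefficient of $c_j$ is therefore at most
$$-\frac12\sum_n\big(e^{\xi_{n+j}}-e^{\xi_n}-e^{\xi_n}(\xi_{n+j}-\xi_n)\big)+N^2e^{-(N-1)\tau/2}.$$
Every summand is non-negative, and the one with $n=N-j$ is at least $1-e^{-\tau/2}(1+\tau/2)>0$. For large $N$ all the coefficients are thus negative. Hence all $c_j=0$, and $m=0$.

(c) Here $w_n=\xi_n$ if $\xi_{n-1}\ne0$, and $w_n=0$ otherwise. For $t\neq0$,
$$\Phi_m(1,t,0,0)=m_1t+m_0t^2,\qquad\Phi_m(1,t^2,t,0)=m_2t+O(t^2)\quad(t\to0).$$
Thus $m_1=m_2=0$, $m_0\ge0$ and $m_3=-m_0$. ∎

## 3. Global convergence of (NM)

Let $\mathcal V$ be the reproducing kernel Hilbert space of $G$, with inner product $(\cdot,\cdot)_G$. It is continuously embedded in $\mathcal X$, the operator $K:\mathcal X\to\mathcal V$ is bounded, and $(Kw,v)_G=\int wv$. Let $P'=H$, and put
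$$D(b,a)=P(b)-P(a)-H(a)(b-a)\ge0,\qquad\mathcal E(x)=\tfrac12\|x-u\|_G^2+\int P(x).$$
For $x,z\in u+\mathcal V$,

$$\mathcal E(z)=\mathcal E(x)+(F(x),z-x)_G+\tfrac12\|z-x\|_G^2+\int D(z,x). \tag{3.1}$$

Thus $\mathcal E$ is strongly convex with gradient $F$. Its minimizer is $x^\star$, and $\|x-x^\star\|_G\le\|F(x)\|_G$.

Write $d_n=x_{n+1}-x_n$. Since $\tau F(x_n)=-d_n-K(h(x_n)d_n)$, we obtain the criterion

$$\sup_{n\ge1}\|x_n-x^\star\|_G<\infty\ \text{ and }\ \|d_n\|_G\to0\quad\Longrightarrow\quad x_n\to x^\star. \tag{3.2}$$

Let $\kappa(H)$ be the least $\kappa\ge0$ such that $D(b,a)\le\frac\kappa2h(a)(b-a)^2$ for all $a,b$, with $\kappa(H)=\infty$ if there is none. We have

$$\tfrac14H\big[a,\tfrac{a+b}2\big]\le\frac{D(b,a)}{(b-a)^2}=\int_0^1(1-\rho)\,h(a+\rho(b-a))\,d\rho\le H[a,b]. \tag{3.3}$$

Hence (1.4) is equivalent to $\kappa(H)<\infty$.

**Theorem 3.1.** *Let $H\in C^1(\mathbb R)$ be non-decreasing.*

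(a) *If $\tau\in(0,1]$ and $\tau\kappa(H)\le2$, then $(\mathrm{NM}_\tau)$ is universally convergent for $H$.*

(b) *If (1.4) fails, then for every $\tau\in(0,1)$ and every sufficiently large $N$ there are an admissible kernel of finite rank and $u\in\mathcal X$ for which $(\mathrm{NM}_\tau)$ has a cycle of period $N$ in $u+K(\mathcal X)$.*

*Consequently, $(\mathrm{NM}_\tau)$ is universally convergent for some $\tau\in(0,1)$ if and only if (1.4) holds.*

*Proof.* (a) This is the usual descent argument (compare [10]). By (3.1),
$$\mathcal E(x_{n+1})-\mathcal E(x_n)\le\Big(\frac12-\frac1\tau\Big)\|d_n\|_G^2+\Big(\frac{\kappa(H)}2-\frac1\tau\Big)\int h(x_n)d_n^2\le-\frac12\|d_n\|_G^2.$$
So the iterates are bounded and $\sum\|d_n\|_G^2<\infty$. Now apply (3.2).

(b) Take the model given by Lemma 2.2. If it is a power model, then $p\ge1>\tau$. By Lemma 2.4(a),(b), there is no nonzero multiplier of large period, and Lemma 2.1 applies. ∎

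For $\tau=1$ the exceptional multiplier of Lemma 2.4(c) allows slightly faster growth.

**Theorem 3.2.** *Let $H\in C^1(\mathbb R)$ be non-decreasing.*

(a) *If $\limsup_{|t|\to\infty}|H(t)|/(|t|\log|t|)=\infty$, then (NM) has a cycle for some admissible kernel of finite rank and some $u\in\mathcal X$.*

(b) *If $H'(t)=8+\frac12\log(1+t^2)$, so that $H(t)\sim t\log|t|$, then (NM) converges to $x^\star$ for every admissible kernel and all $u,x_0\in\mathcal X$.*

*Proof.* (a) Suppose there is no such cycle. By Lemma 2.1, $(H,H')$ has a nonzero multiplier of every period. Condition (1.4) fails, since it implies $H(t)=O(|t|)$. By Lemma 2.4(a),(b), the model given by Lemma 2.2 must be the power model with $p=1$.

A nonzero multiplier of period $4$ therefore has the form in Lemma 2.4(c), with $m_0>0$. It is also a multiplier for $\widetilde H(t)=H(t)-H(-t)$. Applying (2.3) for $\widetilde H$ to $\xi=(t,0,-t,0)$, $t>0$, gives
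$$2m_0t\,\big(t\widetilde H'(0)+\widetilde H(t)-t\widetilde H'(t)\big)\ge0.$$
This says that $(\widetilde H(t)/t)'\le\widetilde H'(0)/t$. Hence
$$H(t)-H(-t)\le t\big(\widetilde H(1)+\widetilde H'(0)\log t\big)\qquad(t\ge1).$$
As $H$ is monotone, this contradicts the hypothesis.

(b) Let $a\ne b$, $\mu=\max(|a|,|b|)$ and $M=\max(h(a),h(b))$. For $t$ between $a$ and $b$,
$$0\le M-h(t)\le\log(\mu/|t|).$$
The mean of $\log(1/|t|)$ over any interval $[c,1]$ with $-1\le c<1$ is at most $2$. Using the integral formula in (3.3), we deduce

$$M-2\le H[a,b]\le M,\qquad D(b,a)\ge\tfrac12(M-4)(b-a)^2. \tag{3.4}$$

Write $h_n=h(x_n)$. For $n\ge1$ put $j_n=(h_n-h_{n-1})^+$ and
$$\mathcal L_n=\mathcal E(x_n)-\frac12\int(j_n+2)\,d_{n-1}^2.$$
By (2.2), $F(x_n)=Kr_n$, where $r_n=H(x_n)-H(x_{n-1})-h_{n-1}d_{n-1}$. By (3.4), $|r_n|\le(j_n+2)|d_{n-1}|$.

For $z\in u+\mathcal V$ and $v=z-x_n$ we therefore have, pointwise,
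$$r_nv\ge-\tfrac12(j_n+2)(d_{n-1}^2+v^2),\qquad D(z,x_n)\ge\tfrac12\big(h_n+(h(z)-h_n)^+-4\big)v^2.$$
Since $h_n-j_n=\min(h_n,h_{n-1})\ge8$, identity (3.1) yields

$$\mathcal E(z)\ge\mathcal L_n+\frac12\|v\|_G^2+\frac12\int\big((h(z)-h_n)^++2\big)v^2. \tag{3.5}$$

Taking $z=x_{n+1}$ and $z=x^\star$ in (3.5), we get
$$\mathcal L_{n+1}\ge\mathcal L_n+\tfrac12\|d_n\|_G^2,\qquad\mathcal L_n+\tfrac12\|x_n-x^\star\|_G^2\le\mathcal E(x^\star).$$
So $\{\mathcal L_n\}$ is non-decreasing and bounded above, and both hypotheses of (3.2) hold. ∎

**Remark 3.3.** The function in Theorem 3.2(b) violates (1.4). For this $H$, the only $\tau\in(0,1]$ for which $(\mathrm{NM}_\tau)$ is universally convergent is $\tau=1$.

## 4. Attracting cycles of (NM)

The cycles found so far might be unstable. For polynomial $H$ and $\tau=1$ we now construct *attracting* cycles, that is, cycles for which the derivative of the return map has spectral radius less than one. Convergence of an orbit to an attracting cycle persists under small changes of the starting point and $C^1$-small changes of the map.

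The Newton map $\mathcal N$ satisfies

$$\mathcal N'(x)v=-[F'(x)]^{-1}F''(x)(\mathcal N(x)-x,v). \tag{4.1}$$

Hence a cycle is attracting if $H''(x_0)(x_1-x_0)$ vanishes identically. In Smale's example $z^3-2z+2$ [16], the cycle passes through an inflection point. We shall require that, at one step, each component either lies at the inflection point or does not move.

**Lemma 4.1.** *Let $H(t)=t^p$ with $p\ge3$ odd, and let $\tau=1$. If $N$ is large enough, there are finitely many $\xi^i\in\mathbb R^{N+1}$ and $\mu_i>0$ such that*

$$\xi^i_0\,(\xi^i_1-\xi^i_0)=0\quad\text{for all }i, \tag{4.2}$$

*and the matrix*

$$S=-\sum_i\mu_i\,\Pi\xi^i\,(\Pi w(\xi^i))^T \tag{4.3}$$

*is symmetric and positive definite on $E\subset\mathbb R^{N+1}$.*

*Proof.* Suppose not. Then the convex cone generated by the matrices $\Pi\xi(\Pi w(\xi))^T$, with $\xi$ as in (4.2), is disjoint from the cone of symmetric negative definite operators on $E$. Separating the two cones gives a bilinear form $m$ on $\mathbb R^{N+1}$ that vanishes when either argument is constant and satisfies
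$$\max_{j,n}|m(e_j,e_n)|=1,\qquad m(v,v)\ge0,\qquad m(\xi,w(\xi))\ge0$$
for all $v$ and all $\xi$ as in (4.2).

Call a quantity *negligible* if it is $O(e^{-cN})$ for some $c>0$, with constants depending only on $p$. A linear or bilinear form is negligible if its entries are. We show that $m$ is negligible, which is a contradiction for large $N$.

The Cauchy–Schwarz inequality gives $|m(v,z)+m(z,v)|^2\le4m(v,v)m(z,z)$. Hence, for $v=O(1)$,

$$m(v,\cdot)\text{ negligible}\quad\Longrightarrow\quad m(\cdot,v)\text{ negligible}. \tag{4.4}$$

*Sequences with $\xi_0=0$.* Apply Lemma 2.3 with period $N+1$, $L=\lfloor N/3\rfloor$, $j\in\{1,2\}$ and $n\notin\{1,j\}$. These sequences have $\xi_0=0$, so $m(\gamma^j,e_n)$ is negligible for such $j,n$.

Since $\sum_nm(\gamma^j,e_n)=0$, both $m(\gamma^1,\cdot)$ and $m(\gamma^2,e_1)+m(\gamma^2,e_2)$ are negligible. By (4.4), $m(\cdot,\gamma^1)$ is negligible. Evaluating it at $\gamma^2$ shows that $m(\gamma^2,e_1)+\theta m(\gamma^2,e_2)$ is negligible too.

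As $\theta\ne1$, it follows that $m(\gamma^2,\cdot)$ is negligible, and by (4.4) so is $m(\cdot,\gamma^2)$. Now (2.9) gives

$$m(\cdot,e_1)=O(e^{-c_1N})\quad\text{for some }c_1>0. \tag{4.5}$$

*Sequences with $\xi_1=\xi_0$.* For $\eta\in\mathbb R^N$ let $\iota\eta=(\eta_0,\eta_0,\eta_1,\dots,\eta_{N-1})$. This sequence satisfies (4.2), and
$$w(\iota\eta)=\iota w(\eta)+(H(\eta_0)-w_0(\eta))e_1.$$
The form $m'(v,z)=m(\iota v,\iota z)$ on $\mathbb R^N$ vanishes when either argument is constant. By (4.5),
$$m'(\eta,w(\eta))\ge-O(e^{-c_1N})\quad\text{whenever }\eta=O(1).$$

Apply Lemma 2.3 with period $N$ and $L=\lfloor c_2N\rfloor$. Here $c_2\in(0,1/3)$ is chosen so small that $e^{-c_1N}\theta^{-2pL}$ is negligible. Dividing by $\sigma$ shows that $m'(\gamma^j,e_n)$ is negligible for all $n\ne j$. Summation over $n$ gives the same for $n=j$. By (2.9), $m'$ is negligible.

Finally, in $\mathbb R^{N+1}$ we have $\gamma^1_1-\gamma^1_0=1-\theta^N$. So every unit vector has the form $\iota\eta+\alpha\gamma^1$ with $\eta,\alpha=O(1)$. Since $m'$, $m(\gamma^1,\cdot)$ and $m(\cdot,\gamma^1)$ are negligible, so is $m$. ∎

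We shall use (4.3) in the form

$$\sum_i\mu_i\,\big(w_n(\xi^i)-w_j(\xi^i)\big)\,\Pi\xi^i=-S(e_n-e_j). \tag{4.6}$$

**Theorem 4.2.** *For every odd $p\ge3$ there are $k$, a symmetric positive definite $k\times k$ matrix $A$ and $g\in\mathbb R^k$ such that Newton's method for*
$$Ax+(x_1^p,\dots,x_k^p)^T=g$$
*has an attracting cycle. In particular, there is a strongly convex quartic polynomial for which Newton's minimization method fails to converge from an open set of starting points.*

*Proof.* With the data of Lemma 4.1, let $\Delta=\operatorname{diag}(\mu_i)$, and let $K_0$ be the positive semidefinite matrix with entries $\langle S^{-1}\Pi\xi^i,\Pi\xi^j\rangle$. Put $x^{(n)}=(\xi_n^i)_i$ and $w^{(n)}=(w_n(\xi^i))_i$.

By (4.6), the vector $u=x^{(n)}+K_0\Delta w^{(n)}$ does not depend on $n$. Pairing (4.6) with $e_n-e_j$ shows that the $x^{(n)}$ are distinct. They therefore form a Newton cycle for $x-u+K_0\Delta x^p=0$, with powers taken componentwise. By (4.1) and (4.2), this cycle is attracting.

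An attracting cycle persists when $K_0$ is replaced by $K_0+\epsilon I$ with small $\epsilon>0$. Multiply the perturbed system by $T(K_0+\epsilon I)^{-1}$, where $T=\Delta^{-1/(p+1)}$, and substitute $x=Tz$. Newton's method is invariant under these operations. The resulting system has the stated form, with $A=T(K_0+\epsilon I)^{-1}T$.

For $p=3$ it is the gradient equation of $\frac12\langle Ax,x\rangle-\langle g,x\rangle+\frac14\sum x_i^4$. ∎

**Theorem 4.3.** *Let $H$ be a non-decreasing polynomial of degree greater than one. Let $\mathcal B$ be the set of admissible kernels for which there is $u\in\mathcal X$ such that (NM), started at $x_0=u$, tends to an attracting cycle. Then $\mathcal B$ is open and dense in the set of admissible kernels, with respect to the uniform norm.*

*Proof.* The Newton map depends smoothly on $(x,G,u)$, so $\mathcal B$ is open. To prove density we may assume that $H$ is monic. Its degree $p$ is odd.

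*Reduction to finite dimension.* Let $b:[0,1]\to\mathbb R^r$ be continuous with linearly independent components, let $R$ be symmetric positive definite, and put

$$G(s,t)=\langle Rb(s),b(t)\rangle,\qquad f(v)=\tfrac12\langle R^{-1}v,v\rangle+\int P(u+\langle b,v\rangle). \tag{4.7}$$

Then $F(u+\langle b,v\rangle)=\langle b,R\nabla f(v)\rangle$. The Newton map of $F$ sends $\mathcal X$ into the affine space of functions $u+\langle b,v\rangle$. On that space it is conjugate to the Newton map of $\nabla f$.

Call a polynomial $f$ of degree at most $p+1$ *trapping* if the Newton iterates for $\nabla f$, started at $0$, are defined and tend to an attracting cycle. This is an open condition on the nonconstant coefficients of $f$. If $f$ in (4.7) is trapping, then $G\in\mathcal B$.

*A trapping polynomial.* By Mercer's theorem, any admissible kernel can be approximated uniformly by kernels $\langle b^1(s),b^1(t)\rangle$ with $b^1$ continuous and finite-dimensional. Replacing $s$ by $\max(s,\delta)$ for small $\delta>0$, we may assume that $b^1$ is constant on $J=[0,\delta]$. After an orthogonal reduction, its components are linearly independent on $[\delta,1]$. It suffices to approximate kernels of this kind.

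Take the family of Lemma 4.1 and adjoin the sequences $-\xi^i$ with the same weights. Rescale the weights to have sum $\delta$, and let $S$ be the corresponding matrix (4.3). Let $\xi(s)$ equal $\xi^i$ on a subinterval of $J$ of length $\mu_i$, and equal $(1,\dots,1)$ outside $J$.

Put $a=\xi_0$, $b^2=\Pi\xi$, $b=(b^1,b^2)$ and $P_p(t)=t^{p+1}/(p+1)$. The components of $b$, with $b^2$ expressed in an orthonormal basis of $E$, are linearly independent. Indeed, $b^2$ vanishes outside $J$, and its values span $E$ because $S$ is definite.

For $v=(v^1,v^2)$ with $v^2\in E$, define
$$f_0(v)=\tfrac12\langle Sv^2,v^2\rangle+\int P_p(a+\langle b,v\rangle)-\langle g,v\rangle,\qquad g=\int b\,w_0(\xi),$$
where $w$ is formed with the nonlinearity $t^p$.

At $v_n=(0,e_n-e_0)$ we have $a+\langle b,v_n\rangle=\xi_n$. The Hessian of $f_0$ there is positive definite, since it dominates $\langle Sv^2,v^2\rangle+p\int_\delta^1\langle b^1,v^1\rangle^2$. The Newton step from $v_{n-1}$ leads to $v_n$ exactly when
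$$\big(0,S(e_n-e_0)\big)+\int b\,\big(w_n(\xi)-w_0(\xi)\big)=0.$$
The first component vanishes because $b^1$ is constant on $J$ and the contributions of $\pm\xi^i$ cancel. The second vanishes by (4.6). So $v_0=0$ lies on a cycle, which is attracting by (4.1) and (4.2). Thus $f_0$ is trapping.

*Passage to the form (4.7).* We make three successive perturbations, each small enough to preserve trapping.

First, replace $a$ and $b^2$ by uniformly bounded continuous approximations in $L^1$. The components of $b$ remain independent.

Second, write $-g=\sum_l\alpha_lb(s_l)$ with distinct $s_l\in(0,1)$ and $\alpha_l\ne0$. On an interval of length $|\alpha_l|T^{-p}$ around $s_l$, replace $a$ by $T\operatorname{sgn}\alpha_l$. As $T\to\infty$, this changes the integral in $f_0$ by a constant plus $\alpha_l\langle b(s_l),v\rangle+o(1)$, coefficientwise. For large $T$ we may therefore make these changes and delete the term $-\langle g,v\rangle$. Then approximate $a$ by a continuous function once more.

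Third, for large $\lambda$, add $\frac12\lambda^{1-p}|v^1|^2$ and replace $P_p(t)$ by $\lambda^{-p-1}P(\lambda t)$. Call the result $f_\lambda$. The polynomial
$$\lambda^{p+1}f_\lambda(v/\lambda)=\tfrac12|v^1|^2+\tfrac12\lambda^{p-1}\langle Sv^2,v^2\rangle+\int P(\lambda a+\langle b,v\rangle)$$is also trapping. It has the form (4.7) with $u=\lambda a$ and
$$G(s,t)=\langle b^1(s),b^1(t)\rangle+\lambda^{1-p}\langle S^{-1}b^2(s),b^2(t)\rangle.$$
These kernels belong to $\mathcal B$ and tend uniformly to $\langle b^1(s),b^1(t)\rangle$ as $\lambda\to\infty$. ∎

**Remark 4.4.** The set $\mathcal B$ contains kernels that are both pointwise positive and strictly positive definite. To get one, take a kernel in $\mathcal B$ near the constant $1$ and add a small positive multiple of $e^{-|s-t|}$. Degree four in Theorem 4.2 is the least possible, since a convex polynomial of degree at most three is at most quadratic.

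## 5. Special cases and examples

**Example 5.1.** Let $H$ be $e^t$, $\sinh t$, $|t|^{p-1}t$ with $p>1$, or a nonlinear non-decreasing polynomial. By Theorems 3.1 and 3.2, for every $\tau\in(0,1]$ the method $(\mathrm{NM}_\tau)$ has a cycle for some admissible kernel of finite rank and some $u$.

For $H(t)=t^3$ and such a kernel, $\mathcal E$ is a strongly convex quartic polynomial on a finite-dimensional space. Hence no fixed step size in $(0,1]$ makes Newton's method globally convergent on all strongly convex quartics. This does not affect adaptive damping [2] or regularization [13].

**Example 5.2.** Let $H(t)=t(1+t^2)^{(p-1)/2}$ with $p>0$. Then (NM) is universally convergent if and only if $1/2\le p\le1$.

For $p>1$, apply Theorem 3.2(a). For $p\le1$, the primitive $P$ is a concave function of $t^2$. Therefore
$$D(b,a)\le\tfrac12(1+a^2)^{(p-1)/2}(b-a)^2\le\frac{h(a)}{2p}(b-a)^2.$$
So $\kappa(H)\le1/p$, and Theorem 3.1(a) applies when $p\ge1/2$.

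For $p<1/2$ and large $a$ we have $H(a)>2ah(a)$. The constant functions $\pm a$ then form a cycle for $u=0$ and $G\equiv a/(H(a)-2ah(a))$. In particular, the necessary condition (1.3) is not sufficient.

**Example 5.3.** The Green function $\min(s,t)-st$ used in [1] is admissible. By Theorem 4.3 it is a uniform limit of kernels in $\mathcal B$, although that theorem says nothing about the Green function itself. Cycles also arise in suitable Ritz–Galerkin discretizations of
$$-z''+z^3=\varphi,\qquad z(0)=z(1)=0.$$

Take $A$ and $g$ from Theorem 4.2 with $p=3$. Choose $\phi_1,\dots,\phi_k\in C_c^\infty(0,1/2)$ with disjoint supports and $\int\phi_i^4=1$. For large $\lambda$ there is a symmetric matrix $C$ with
$$C^2=\lambda^2A-\operatorname{diag}\Big(\int(\phi_i')^2\Big).$$
For a positive integer $\nu$, let $\chi_j(s)=\sin(2\pi\nu js)/(\pi\nu j)$ on $[1/2,1]$ and $\chi_j=0$ elsewhere. The derivatives $\chi_j'$ are orthonormal in $L^2$. Put
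$$\psi_i=\lambda\Big(\phi_i+\sum_jC_{ij}\chi_j\Big),\qquad\varphi=\lambda^3\sum_ig_i\phi_i^3.$$
For $z=\sum x_i\psi_i$ we obtain, coefficientwise,
$$\lambda^{-4}\int\Big(\tfrac12(z')^2+\tfrac14z^4-\varphi z\Big)=\tfrac12\langle Ax,x\rangle+\tfrac14\sum_ix_i^4-\langle g,x\rangle+O(\nu^{-4}).$$
Hence, for large $\nu$, Newton's method for the Galerkin equations on $\operatorname{span}\{\psi_i\}\subset H_0^1(0,1)$ has an attracting cycle.

## References

[1] I. K. Argyros and D. González, *A unifying convergence analysis of Newton's method for twice Fréchet-differentiable operators*, Appl. Math. (Warsaw) 42 (2015), 29–56.

[2] R. E. Bank and D. J. Rose, *Global approximate Newton methods*, Numer. Math. 37 (1981), 279–295.

[3] I. Ben Gharbia and J. C. Gilbert, *Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix*, Math. Program. 134 (2012), 349–364.

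[4] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, arXiv:2001.07999.

[5] D. Drasin and D. F. Shea, *Pólya peaks and the oscillation of positive functions*, Proc. Amer. Math. Soc. 34 (1972), 403–411.

[6] B. Goujaud, A. Dieuleveut and A. Taylor, *Counter-examples in first-order optimization: a constructive approach*, IEEE Control Syst. Lett. 7 (2023), 2485–2490.

[7] B. Goujaud, A. Taylor and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291.

[8] A. Hammerstein, *Nichtlineare Integralgleichungen nebst Anwendungen*, Acta Math. 54 (1930), 117–176.

[9] F. Jarre and Ph. L. Toint, *Simple examples for the failure of Newton's method with line search for strictly convex minimization*, Math. Program. 158 (2016), 23–34.

[10] S. P. Karimireddy, S. U. Stich and M. Jaggi, *Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients*, arXiv:1806.00413.

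[11] L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. 26 (2016), 57–95.

[12] B. Muckenhoupt, *Weighted norm inequalities for the Hardy maximal function*, Trans. Amer. Math. Soc. 165 (1972), 207–226.

[13] Yu. Nesterov, *Quartic regularity*, arXiv:2201.04852.

[14] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[15] A. Rubbens, N. Bousselmi, J. M. Hendrickx and F. Glineur, *Performance estimation of second-order optimization methods on classes of univariate functions*, arXiv:2506.22764.

[16] S. Smale, *The fundamental theorem of algebra and complexity theory*, Bull. Amer. Math. Soc. 4 (1981), 1–36.

[17] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control 6 (1968), 89–108.
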